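# On the Best Rate of Information Propagation Along the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Edge of Chaos, the correlation $c^l$ between two inputs of a wide random network tends to 1 polynomially in the depth $l$. Hayou et al. (2019) showed that $1-c^l$ is of order $1/l^2$ for ReLU and is equivalent to $\beta_q/l$ for smooth activation functions. They proposed to design the activation so that $\beta_q$ is large whatever the bias variance. We determine how far this can be done. Among Lipschitz activations, the best rate that holds uniformly in the bias is exactly $\log l/l^2$, so smoothness gains only a logarithm over ReLU. Faster growing activations can restore the rate $1/l$, but the best constant along a continuous branch of the Edge of Chaos is $12-8\sqrt2$, attained by a logarithmic spiral. Both barriers disappear when the activation has two inputs.

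## 1 Introduction

A deep random network loses the geometry of its inputs exponentially fast, unless its initialization parameters $(\sigma_b,\sigma_w)$ lie on the Edge of Chaos (EOC); see Poole et al. (2016) and Schoenholz et al. (2017). Hayou, Doucet and Rousseau (2019), hereafter HDR, computed the rate of this loss on the EOC. They obtained $1-c^l\sim 9\pi^2/(2l^2)$ for ReLU and $1-c^l\sim\beta_q/l$ for smooth activations, where $q$ is the limiting variance, and they recommended $\beta_q\approx L$ at depth $L$. Tamai et al. (2023) later found that $L/\beta_q$ also governs the neural tangent kernel.

This rule drives $\sigma_b$ and $q$ to zero as $L$ grows. As a remedy, HDR (Section 5 and Appendix B.2) suggested choosing an activation for which $\beta_q$ is large at every point of the EOC. Later work has followed two other routes. One adapts the activation to a given bias or variance (Martens et al., 2021; Murray et al., 2022; Zhang et al., 2022). The other accepts a vanishing variance (Roberts et al., 2022; Combette et al., 2026). To our knowledge, the only known restriction on what a single activation can guarantee along the whole EOC is the pointwise bound $1-c^l=O(1/l)$.

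We make three contributions. Firstly, we show that for Lipschitz activations the best rate valid for all biases is $\log l/l^2$, and we compute its constant for every such activation (Proposition 2). Secondly, we show that the uniform rate is limited by growth at infinity, however smooth the activation is. We find the optimal exponent for each growth rate (Proposition 3) and the optimal constant when growth is unrestricted (Proposition 4). Lastly, we show that these obstructions are one-dimensional. An explicit activation with two inputs realizes the proposal of HDR, and one with three inputs combines the scale invariance of ReLU with the rate $1/l$ (Propositions 5 and 6). The proofs are collected in the Appendix.

## 2 On the propagation of correlations along the Edge of Chaos

### 2.1 Setup and notations

We consider a fully connected network with independent weights $\mathcal N(0,\sigma_w^2/\text{fan-in})$ and biases $\mathcal N(0,\sigma_b^2)$, in the infinite-width limit. The letter $Z$ denotes a standard Gaussian variable, and $V[\psi](q)=\mathbb E[\psi(\sqrt qZ)^2]$.

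An *activation function* is a non-linear, locally absolutely continuous $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $V[\phi'](q)<\infty$ for all $q>0$. It is *ReLU-like* if it is linear on each half-line. We write $V_j=V[\phi^{(j)}]$, with $V_2=\infty$ if the distribution $\phi''$ is not in $L^2_{\rm loc}$, and we set
$$\beta_q=\frac{2V_1(q)}{qV_2(q)},\qquad s(q)=q-\frac{V_0(q)}{V_1(q)},\qquad N(q)=\sqrt{2\pi q}\,V_1(q)=\int\phi'(x)^2e^{-x^2/(2q)}dx .$$
If $\psi(0)=0$, integrating the bound $\psi(x)^2\le x\int_0^x\psi'^2$ gives (HDR, Lemma 1.1)
$$V[\psi](q)\le q\,V[\psi'](q).\tag{1}$$

The variance evolves through the layers by the map $F=\sigma_b^2+\sigma_w^2V_0$.

**Definition 1 (Edge of Chaos).** The pair $(\sigma_b,\sigma_w)$ is on the EOC, with limiting variance $q>0$, if the iterates of $F$ converge to $q$ from every small enough positive value and $\sigma_w^2V_1(q)=1$.

At such a point $\sigma_b^2=s(q)\le q$. We take two inputs normalized to the variance $q$, with a fixed correlation $c^0\in[0,1)$. Then $c^{l+1}=f(c^l)$, where
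$$f(c)=\frac{\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(X)\phi(Y)]}{q}$$
and $(X,Y)$ is centred Gaussian with variances $q$ and correlation $c$.

Let $\theta_n$ be the coefficients of $\phi(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Then $qf(c)=\sigma_b^2+\sigma_w^2\sum\theta_n^2c^n$ (Daniely et al., 2016), while $qV_1=\sum n\theta_n^2$ and $q^2V_2=\sum n(n-1)\theta_n^2$. So $f$ has non-negative coefficients, $f(1)=f'(1)=1$ and $f''(1)=2/\beta_q$. With $u_l=1-c^l$ and $g(u)=f(1-u)-(1-u)$, we obtain
$$u_{l+1}=u_l-g(u_l),\qquad g(0)=0,\qquad g'(u)=\frac{\mathbb E[(\phi'(X)-\phi'(Y))^2]}{2V_1(q)},\tag{2}$$
where $X,Y$ now have correlation $1-u$. On $[0,1]$, the function $g'$ is concave, non-decreasing and at most 1. Moreover $g(u)/u^2$ increases to $1/\beta_q$ as $u\downarrow0$.

### 2.2 Pointwise and uniform rates

The function $f$ generates a critical branching process (Liang and Tran-Bach, 2022). The next lemma is classical in that setting; see Kesten et al. (1966) and Slack (1968).

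**Lemma 1.** *(i) At each point of the EOC, $l\,u_l\to\beta_q$.*

*(ii) If $g(u)\le Cu^{1+\delta}$ on $[0,1]$ with $\delta>0$, then $u_l\ge v_l$, where $v_l\sim(C\delta l)^{-1/\delta}$ depends only on $C,\delta,c^0$.*

We now define the rate that an activation guarantees when the bias is not tuned to the depth.

**Definition 2 (Uniform rate).** Fix $\sigma_0>0$. A *branch* $\Gamma$ is a choice of one point of the EOC for each $\sigma_b\ge\sigma_0$. It is *continuous* if $q$ depends continuously on $\sigma_b$. Its *uniform rate* is
$$U_l=\inf_\Gamma\,(1-c^l).$$

Since $g(u)\le u^2/\beta_q$, Lemma 1 gives
$$\lim_{l\to\infty}l\,U_l=\inf_\Gamma\beta_q.\tag{3}$$

*Remark:* The activation $\phi(tx)/t$ at $(\sigma_b,\sigma_w)$ has the same correlation function as $\phi$ at $(t\sigma_b,\sigma_w)$. So $U_l$ is also the worst case over the sharpness $t\ge1$ of the activation, at the fixed bias $\sigma_0$.

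HDR proved that equality in (1) characterizes ReLU-like functions. We need a quantitative form of this fact. Let
$$D(q)=\min_{\rho\ \text{ReLU-like}}\int(\phi'-\rho')^2e^{-x^2/(2q)}dx .$$
This function is non-decreasing, and it is positive unless $\phi$ is ReLU-like.

**Lemma 2.** *For all $q>0$, we have $\frac23\,qD(q)\le s(q)N(q)\le qD(q)$. If $\phi$ is not ReLU-like, $V_0$ is non-decreasing and $V_1$ is non-increasing, then the EOC contains a point for every $\sigma_b>0$.*

In particular, the threshold $\sigma_{max}$ in Proposition 2 of HDR is always infinite.

*Example:* Tanh, ELU and $\phi_\alpha(x)=x+\alpha\tanh x$ with $\alpha>0$ all have a branch. Indeed, on each half-line $|\phi|$ is non-decreasing and $|\phi'|$ is non-increasing in $|x|$.

The proposal of HDR is to make the semi-norm $|\phi|_{EOC}=\sup_q2/\beta_q$ small. This is never possible.

**Proposition 1 (Gap of the EOC semi-norm).** *Every activation satisfies $\limsup_{q\to\infty}\beta_q\le2$. Hence $|\phi|_{EOC}\ge1$, with equality for $\phi(x)=x^2$. If $\phi$ is Lipschitz, then $\beta_q=O(q^{-1/2})$ as $q\to\infty$ and $|\phi|_{EOC}=\infty$.*

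*Remark:* HDR state that $|\phi_\alpha|_{EOC}\to0$ as $\alpha\to0$, but their estimate omits the factor $q$ in $qV_2/V_1$. Their conclusion that $f$ is uniformly close to the identity remains true, since (2) gives $g\le g'(1)\le\alpha^2/4$. What fails is the uniform rate $1/l$.

## 3 Optimal uniform rates

### 3.1 Lipschitz activation functions

By (3) and Proposition 1, a Lipschitz activation has $U_l=o(1/l)$. Our first main result shows that almost all of the advantage over ReLU is lost. Norms without a subscript are those of $L^2(\mathbb R,dx)$.

**Proposition 2 (Smoothness gains one logarithm).** *Assume that $V_1$ is bounded on $[1,\infty)$, which holds if $\phi$ is Lipschitz. Then, for every branch,*
$$\lim_{l\to\infty}\frac{l^2}{\log l}\,U_l=\begin{cases}\dfrac{32\pi\lambda^4}{\|\phi'-\lambda\|^2\,\|\phi''\|^2}&\text{if }\phi'-\lambda\in H^1(\mathbb R)\text{ for some }\lambda\in\mathbb R,\\[2ex]0&\text{otherwise.}\end{cases}$$

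The optimal order is therefore $\log l/l^2$. It is attained exactly when $\phi'$ is an $H^1$ perturbation of a non-zero constant.

*Example:* For $\phi_\alpha$ we have $\lambda=1$, $\|\phi'-1\|^2=4\alpha^2/3$ and $\|\phi''\|^2=16\alpha^2/15$. Hence
$$U_l\sim\frac{45\pi}{2\alpha^4}\,\frac{\log l}{l^2},$$
so the family suggested by HDR has the optimal order. For ELU, $\phi'(\sqrt qZ)\to1_{Z>0}$ in $L^2$ as $q\to\infty$. By (2), $g$ converges uniformly to its ReLU counterpart, so at every depth $U_l$ is at most the value of $1-c^l$ for ReLU.

The mechanism is captured by the next lemma, which holds for every activation. Define
$$\tau(h)=\|\phi'(\cdot+h)-\phi'\|,\qquad K(t)=\tfrac12\mathbb E[\tau(\sqrt{2t}Z)^2],\qquad A=\sup_{t>0}K(t),\qquad B=\sup_{t>0}\frac{K(t)}t .$$
Since $\phi$ is non-linear, $A$ and $B$ belong to $(0,\infty]$.

**Lemma 3.** *Let $0<a<A$ and $0<b<B$. At every point of the EOC with $q$ large enough, we have for all $l$*
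$$l\le N(q)\Big(\frac{\log q}{a}+\frac{2}{b\,q\,u_l}\Big).$$
*In particular, $u_l\le 4N(q)/(bql)$ as soon as $al\ge2N(q)\log q$.*

The two terms correspond to two stages. For $\phi_\alpha$, the distance $u_l$ first falls exponentially to the level $1/q$, which takes about $\sqrt q\log q$ layers. Only then does it follow the law $\beta_q/l$. At depth $l$, the worst bias gives the two stages equal length, and it satisfies $\sigma_b^2\asymp l/\log l$.

### 3.2 Activation functions of polynomial growth

To go beyond $\log l/l^2$, the derivative must be unbounded. A pure power $|x|^p$ with $p>1$ does not help, because the EOC equations give $F'(q)=2-1/p>1$ and the fixed point is repelling. Oscillations repair this defect. Log-periodic activations were used by Wolinski and Arbel (2022) for another purpose, to produce variance maps with many fixed points.

**Definition 3 (Spiral activation functions).** For $p>1/2$ and $\omega>0$, let
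$$\phi_{p,\omega}(x)=\begin{cases}|x|^p\cos(\omega\log|x|)&\text{if }x>0,\\ |x|^p\sin(\omega\log|x|)&\text{if }x<0,\end{cases}\qquad\phi_{p,\omega}(0)=0 .$$

For $x>0$, the point $(\phi_{p,\omega}(x),\phi_{p,\omega}(-x))$ traces a logarithmic spiral.

**Lemma 4.** *If $\omega^2\ge p(p-1)$, then $\phi_{p,\omega}$ has a continuous branch. If $p>3/2$, then for all $q$*
$$\beta_q=\frac{2(2p-3)}{(p-1)^2+\omega^2}.$$

**Proposition 3 (Growth determines the exponent).** *Let $1/2<p<3/2$ and $\gamma=2/(2p-1)$. If $V_1(q)=O(q^{p-1})$ as $q\to\infty$, then every branch satisfies*
$$U_l=O\big((\log l)^{\gamma-1}\,l^{-\gamma}\big).$$
*The exponent is optimal: $\phi_{p,1}$ satisfies the assumption and has $\liminf l^\gamma U_l>0$.*

### 3.3 Arbitrary activation functions

For $p>3/2$, the spirals have uniform rate $1/l$. One might hope to make the constant large by growing faster still. Our second main result gives the exact limit.

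**Proposition 4 (The best constant).** *For every activation and every continuous branch,*
$$\lim_{l\to\infty}l\,U_l=\inf_\Gamma\beta_q\le12-8\sqrt2\approx0.686 .$$
*Equality holds for the $\mathcal C^2$ activation $\phi_{p,\omega}$ with $p=(3+\sqrt2)/2$ and $\omega^2=p(p-1)$. Without continuity, the limit is at most 2.*

Thus no activation satisfies $\beta_q\ge L$ along a continuous branch, even for $L=1$.

## 4 Activation functions with several inputs

As in maxout networks (Goodfellow et al., 2013), we now split the pre-activations of each layer into groups of size $k$ and apply $\phi:\mathbb R^k\to\mathbb R$ to each group. The recursions of Section 2.1 hold with $Z\sim\mathcal N(0,I_k)$ and
$$V_1(q)=\mathbb E|\nabla\phi(\sqrt qZ)|^2,\qquad V_2(q)=\mathbb E\|\nabla^2\phi(\sqrt qZ)\|_F^2 .$$
Here $\theta_n^2$ is the squared norm of the Hermite component of degree $n$. Lemma 1 and (3) are unchanged.

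A fixed region of curvature contributes a term of order $q^{1-k/2}$ to $qV_2(q)$. This term diverges only when $k=1$, which suggests that two inputs are enough to avoid the bounds of Section 3.

**Proposition 5 (Two inputs).** *For $\alpha>0$, the smooth Lipschitz function*
$$\phi(x)=x_1+\frac{\alpha x_1}{\sqrt{1+x_1^2+x_2^2}}$$
*has a point on the EOC for every $\sigma_b>0$. It satisfies $\beta_q\ge32/(9\alpha^2)$ for all $q$, and every branch has $U_l\sim32/(9\alpha^2l)$.*

The choice $\alpha^2=32/(9L)$ therefore gives $\beta_q\ge L$ for all biases at once.

ReLU has a further advantage: one initialization preserves the variance of every input, whatever its norm. For $k=1$ this forces $\phi$ to be ReLU-like, by Lemma 2, and hence forces the rate $1/l^2$. Three inputs remove this restriction too.

**Proposition 6 (Three inputs).** *For $\alpha>0$, consider the positively homogeneous function on $\mathbb R^3$*
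$$\phi(x)=x_1+\alpha\Big(\sqrt{\tfrac2{15}}\,|x|+\frac{x_2x_3}{|x|}\Big),$$
*with $(\sigma_b^2,\sigma_w^2)=(0,\frac5{5+3\alpha^2})$. Then $F(q)=q$ and $\sigma_w^2V_1(q)=1$ for all $q$. For two inputs of arbitrary non-zero norms,*
$$1-c^l\sim\frac{5+3\alpha^2}{4\alpha^2\,l}.$$
*For $k\le2$, every non-linear positively homogeneous activation has $\beta_q=0$.*

## 5 Discussion

The rate $1/l$ of smooth activations holds at each point of the EOC, but it is not uniform along the EOC. Without tuning of the bias, no Lipschitz scalar activation beats ReLU by more than a logarithm, and no scalar activation has a large coefficient $\beta_q$. In this sense, the coupling between activation and scale in Martens et al. (2021) and Murray et al. (2022) is necessary for scalar activations. It can be avoided with two inputs.

Our results concern infinitely wide networks at initialization, and we have not tested the activations of Section 4 in training. Two smaller questions remain open. For $p\ne1$, we do not know the optimal power of the logarithm in Proposition 3. For discontinuous branches, we only know that the best constant lies between $12-8\sqrt2$ and 2.

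## A Proofs

### A.1 Results of Section 2

**Proof of Lemma 1.** (i) Since $\phi$ is non-linear, $g>0$ on $(0,1]$, so $u_l\downarrow0$. Also $u_l>0$, because $f$ is strictly increasing. The claim follows by summing
$$\frac1{u_{l+1}}-\frac1{u_l}=\frac{g(u_l)/u_l^2}{1-g(u_l)/u_l}\longrightarrow\frac1{\beta_q}\in(0,\infty].$$

(ii) Choose $v_0\in(0,u_0]$ with $Cv_0^\delta<1$, and set $v_{l+1}=v_l-Cv_l^{1+\delta}$. The map $u\mapsto u-g(u)$ is non-decreasing, so $u_l\ge v_l$ by induction. Finally, $v_l\downarrow0$ and $v_{l+1}^{-\delta}-v_l^{-\delta}\to C\delta$. ∎

**Proof of Lemma 2.** Suppose first that $\phi$ is odd. Only odd Hermite degrees occur, so
$$qV_1-V_0=\sum_{n\ge3}(n-1)\theta_n^2,\qquad q\operatorname{Var}\phi'(\sqrt qZ)=\sum_{n\ge3}n\theta_n^2 .$$
After multiplication by $\sqrt{2\pi q}$, these quantities are $s(q)N(q)$ and $qD(q)$. The two bounds follow from $\frac23n\le n-1\le n$. For general $\phi$, consider the odd extensions of its restrictions to the two half-lines. Both $sN$ and $D$ are the averages of their values for these extensions, so the bounds hold again.

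Under the additional assumptions, $N(q)=O(\sqrt q)$ and $D(q)\ge D(1)>0$ for $q\ge1$, so $s(q)\to\infty$. Since $s$ is continuous and $s(q)\le q$, the equation $s(q)=\sigma_b^2$ has a smallest solution $q$. We conclude as in HDR. With $\sigma_w^2=1/V_1(q)$ and $0<x<q$,
$$q=F(q)\ge F(x)\ge\sigma_b^2+\frac{V_0(x)}{V_1(x)}=x+\sigma_b^2-s(x)>x .$$
Hence the iterates of $F$ increase to $q$. ∎

**Proof of Proposition 1.** We may assume $\phi''\in L^2_{\rm loc}$, since otherwise $\beta_q\equiv0$. The function $\sqrt q\,V_2(q)$ is positive and non-decreasing. So, for some $\kappa>0$,
$$qV_2(q)\ge\kappa\sqrt q\qquad(q\ge1).\tag{4}$$
This proves the claim for Lipschitz $\phi$. Applying (1) to $\phi'-\phi'(0)$ gives $\sqrt{V_1}\le|\phi'(0)|+\sqrt{qV_2}$. Therefore
$$\beta_q\le2\Big(1+\frac{|\phi'(0)|}{\sqrt{qV_2(q)}}\Big)^2\longrightarrow2 .$$
For $\phi(x)=x^2$, we have $V_1=qV_2=4q$. ∎

### A.2 The rescaled recursion: Lemma 3

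For $0\le t,w\le q$, define
$$k_q(t)=N(q)\,g'(t/q),\qquad G(w)=\int_0^wk_q(t)\,dt .$$
The function $k_q$ is concave and non-decreasing, with $k_q(0)=0$. In (2) with $u=t/q$, write $X,Y=W\pm\sqrt{t/2}\,Z$, where $W\sim\mathcal N(0,q-t/2)$ is independent of $Z$. This gives
$$k_q(t)=\frac1{2\sqrt{1-t/(2q)}}\ \mathbb E\int\Big(\phi'\big(x+\sqrt{t/2}\,Z\big)-\phi'\big(x-\sqrt{t/2}\,Z\big)\Big)^2e^{-x^2/(2q-t)}dx .$$
Bounding the exponential by 1, and then using monotone convergence, we obtain
$$k_q(t)\le\sqrt2\,K(t),\qquad\lim_{q\to\infty}k_q(t)=K(t).\tag{5}$$

The sequence $w_l=qu_l$ satisfies $w_{l+1}=w_l-G(w_l)/N(q)$. Let $T(w)=\int_w^{w_0}dv/G(v)$. Since $G$ is non-decreasing,
$$\frac1{N(q)}\le T(w_{l+1})-T(w_l)\le\frac1{N(q)}\,\frac{G(w_l)}{G(w_{l+1})}.\tag{6}$$

**Proof of Lemma 3.** Take $a'\in(a,A)$, and choose $t_1,t_2$ with $K(t_1)>bt_1$ and $K(t_2)>a'$. By (5), $k_q$ satisfies the same inequalities for large $q$. Its concavity and monotonicity give
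$$G(w)\ge\tfrac b2\min(w,t_1)^2,\qquad G(w)\ge a'(w-t_2).$$
We use the first bound below $t_2+1$ and the second above. Since $w_0\le q$,
$$T(w)\le\frac2{bw}+\frac{2(t_2+1)}{bt_1^2}+\frac{\log q}{a'}\le\frac2{bw}+\frac{\log q}a$$
for large $q$ and all $w\in(0,w_0]$. We conclude with $l\le N(q)T(w_l)$, which follows from (6). ∎

We will also need to identify $A$ and $B$.

**Lemma 5.** *The constants $A$ and $B$ are both finite if and only if $\phi'-\lambda\in H^1(\mathbb R)$ for some $\lambda$. In that case $A=\|\phi'-\lambda\|^2$, $B=\|\phi''\|^2$ and $k_q(t)\le\min(A,Bt)$.*

**Proof.** Suppose $\eta=\phi'-\lambda\in H^1$. Plancherel's theorem gives $K(t)=\int|\hat\eta(\xi)|^2(1-e^{-t\xi^2})d\xi$, which identifies $A$ and $B$. Moreover,
$$k_q(t)\le k_q(q)=\sqrt{2\pi q}\operatorname{Var}\phi'(\sqrt qZ)\le A,\qquad k_q(t)\le tk_q'(0)=t\sqrt{2\pi q}\,V_2(q)\le Bt .$$

Conversely, suppose $A,B<\infty$. We have $\mathbb E[\tau(hZ)^2]\le Bh^2$, so Fatou's lemma gives $\liminf_{h\to0}\tau(h)/|h|<\infty$. A sequence of difference quotients of $\phi'$ is thus bounded in $L^2$, and $\phi''\in L^2$.

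Next, $\tau(h)\le\tau(r)+\tau(r+h)$ for all $r$. Averaging over $r\in[0,h]$ gives, with an absolute constant $C$,
$$\tau(h)\le\int_0^2\tau(hz)\,dz\le C\,\mathbb E[\tau(hZ)^2]^{1/2}\le C\sqrt{2A}.$$
Let $\mu_R=R^{-1}\int_0^R\phi'(\cdot+h)\,dh$. Then $\|\phi'-\mu_R\|\le\sup\tau$ and $\|\mu_R'\|=\tau(R)/R\to0$ as $R\to\infty$. If $\eta$ is a weak limit point of $\phi'-\mu_R$ in $L^2$, then $\phi'-\eta$ has zero distributional derivative. It is therefore a constant $\lambda$. ∎

### A.3 Polynomial growth: Lemma 4 and Proposition 3

We write $m_r=\mathbb E|Z|^r$ for $r>-1$, so that $m_{r+2}=(r+1)m_r$.

**Proof of Lemma 4.** Let $\zeta=p+i\omega$. For $x>0$ we have $\phi(x)+i\phi(-x)=x^\zeta$. Hence
$$V_0=\tfrac12m_{2p}\,q^p,\qquad V_1=\tfrac12|\zeta|^2m_{2p-2}\,q^{p-1},\qquad V_2=\tfrac12|\zeta|^2|\zeta-1|^2m_{2p-4}\,q^{p-2},$$
where the last formula requires $p>3/2$. This gives $\beta_q$, and also $s(q)=q|\zeta-1|^2/|\zeta|^2$.

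For $\sigma_b>0$, let $q$ solve $s(q)=\sigma_b^2$ and put $\sigma_w^2=1/V_1(q)$. Then $F(x)=\sigma_b^2+(q-\sigma_b^2)(x/q)^p$ is increasing. If $p\le1$, it is concave with $F(0)>0$. If $p>1$, it is strictly convex with $F'(q)=p(2p-1)/|\zeta|^2\le1$. In both cases $x<F(x)\le q$ on $[0,q)$. So $q$ is the limiting variance, and it is continuous in $\sigma_b$. ∎

**Proof of Proposition 3.** Let $\delta=1/\gamma=p-\frac12\in(0,1)$, and choose $M$ with $N(q)\le Mq^\delta$ for $q\ge1$. Since a branch exists, Lemma 2 shows that $D>0$. Fix $a,b$ as in Lemma 3. For large $l$, define $Q>1$ and $\sigma_b$ by
$$2MQ^\delta\log Q=al,\qquad\sigma_b^2=\frac{Q^{1-\delta}D(Q)}{2M}.$$
Let $q$ be the limiting variance at the point of the branch with this bias. Then $q\ge\sigma_b^2\to\infty$.

If $q\ge Q$, Lemma 2 would give $\sigma_b^2=s(q)\ge\frac2{3M}Q^{1-\delta}D(Q)$, a contradiction. So $q<Q$, and $2N(q)\log q\le al$. The other bound of Lemma 2 gives
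$$\frac{N(q)}q\le\frac{D(q)}{\sigma_b^2}\le2MQ^{\delta-1}.$$
By Lemma 3,
$$U_l\le\frac{8MQ^{\delta-1}}{bl}=\frac{4a}{b\,Q\log Q}.$$
Since $\log Q\sim\gamma\log l$ and $Q\sim\big(al/(2M\gamma\log l)\big)^\gamma$, we obtain
$$\limsup_{l\to\infty}\frac{l^\gamma\,U_l}{(\log l)^{\gamma-1}}\le\frac{4(2M\gamma)^\gamma}{\gamma\,a^{\gamma-1}\,b}.\tag{7}$$

Now take $\phi=\phi_{p,1}$, which has a branch by Lemma 4. We have $|\phi'(x)|\le C|x|^{p-1}$ and $|\phi''(x)|\le C|x|^{p-2}$ for $x\ne0$. Using the first bound for $|x|\le2|h|$ and the second elsewhere gives $\tau(h)^2\le C|h|^{2p-1}$, so $K(t)\le Ct^\delta$. Since $N(q)$ is a constant multiple of $q^\delta$, (5) yields $g'(u)\le Cu^\delta$, with $C$ independent of $q$. Lemma 1(ii) concludes the proof. ∎

### A.4 Lipschitz activation functions: Proposition 2

If no $\lambda$ exists, then $A$ or $B$ is infinite by Lemma 5. We apply (7) with $\gamma=2$ and let $ab\to\infty$, which shows that the limit is 0.

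Assume from now on that $\phi(x)=\lambda x+\psi(x)$ with $\psi'\in H^1$. The Cauchy–Schwarz inequality gives $\psi(x)^2=o(|x|)$ at infinity, so $V[\psi](q)=o(\sqrt q)$. Gaussian integration by parts cancels the cross terms in $qV_1-V_0$, and therefore
$$qV_1-V_0=qV[\psi']-V[\psi]\sim A\sqrt{q/(2\pi)},\qquad V_1\to\lambda^2\qquad(q\to\infty).$$
If $\lambda=0$, then $u_1\le1-f(0)\le V_0/(qV_1)\to0$ along the branch, so $U_l=0$ for all $l\ge1$. Otherwise, with $M=\lambda^2\sqrt{2\pi}$,
$$N(q)\sim M\sqrt q,\qquad s(q)\sim A\sqrt q/M.\tag{8}$$
We must show that the limit is $16M^2/(AB)$.

**Upper bound.** Fix $0<a'<a<A$ and $0<b<B$. Let $\sqrt Q=a'l/(4M\log l)$, and take the point of the branch with $\sigma_b^2=s(Q)$. Its limiting variance satisfies $q\ge s(Q)\to\infty$ and $s(q)=s(Q)$, so $q\sim Q$ by (8). Hence $2N(q)\log q\sim a'l$, and Lemma 3 gives, for large $l$,
$$U_l\le\frac{4N(q)}{bql}\sim\frac{16M^2}{a'b}\,\frac{\log l}{l^2}.$$
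We then let $a'\uparrow A$ and $b\uparrow B$.

**Lower bound.** For each $l$, choose a point of the branch at which $u_l\le U_l+l^{-3}$, and let $q=q(l)$ be its limiting variance. By the upper bound, $u_l=O(\log l/l^2)$.

We first note that $q\to\infty$. Indeed, $\beta_q\ge2N(q)/(Bq)$ is bounded below on each interval $[\sigma_0^2,R]$. On such an interval, Lemma 1(ii) bounds $lu_l$ away from zero.

Write $N=N(q)$, so that $N>A$ for large $l$. By the convexity of $G$ and Lemma 5,
$$G(w_{j+1})\ge G(w_j)-k_q(w_j)\frac{G(w_j)}N\ge\Big(1-\frac AN\Big)G(w_j).$$
Hence (6) gives $T(w_l)\le l/(N-A)$.

Lemma 5 also gives $G(w)\le\min(Aw,Bw^2/2)$. The first of these bounds yields $T(w_l)\ge A^{-1}\log(u_0/u_l)$, so $\sqrt q=O(l/\log l)$ by (8). Therefore $w_l=qu_l\to0$, while $w_0\to\infty$. Splitting the integral $T(w_l)$ at 1, we get
$$\frac l{N-A}\ge\frac{\log(qu_0)}A+\frac2B\Big(\frac1{qu_l}-1\Big).\tag{9}$$
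The last term alone shows that $1/\sqrt q=O(lu_l)=O(\log l/l)$. Thus $\log q\sim2\log l$. Applying $(x+y)^2\ge4xy$ to (9) gives
$$\frac{l^2}{M^2q}\ge(1-o(1))\,\frac{16\log l}{AB\,q\,u_l}.$$
Since $U_l\ge u_l-l^{-3}$, this is the required lower bound. ∎

### A.5 The best constant: Proposition 4

The bound 2 follows from (3) and Proposition 1, since $q\ge\sigma_b^2$ is unbounded on any branch. For $p\ge3/2$ and $r=2p-3$, we have
$$\frac{2(2p-3)}{(p-1)(2p-1)}=\frac{4r}{(r+1)(r+2)}\le\frac4{3+2\sqrt2}=12-8\sqrt2,\tag{10}$$
with equality at $r=\sqrt2$. By Lemma 4, the left-hand side is $\beta_q$ for the spiral with $\omega^2=p(p-1)$. This proves the case of equality.

Now consider any continuous branch with $\beta=\inf_\Gamma\beta_q>0$. By continuity, there is $q_0$ such that every $q\ge q_0$ is the limiting variance of a point of $\Gamma$.

At such a point $F'(q)\le1$. Otherwise, an orbit could converge to $q$ only by hitting it. Since $F$ is analytic and non-constant on $(0,\infty)$, only countably many orbits do so, which contradicts Definition 1. Together with (1), we have for $q\ge q_0$
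$$V_0\le qV_1,\qquad V_0'\le V_1,\qquad\beta\,qV_2\le2V_1.\tag{11}$$
We will average these inequalities over $q$ with a suitable power weight.

**Step 1: polynomial growth.** Let $X=\sqrt qZ$. Differentiating the Gaussian density and integrating by parts,
$$2qV_1'=\mathbb E[(Z^2-1)\phi'(X)^2]=2\,\mathbb E[X\phi'(X)\phi''(X)].$$
By the Cauchy–Schwarz inequality and (11),
$$(qV_1')^2\le(V_1+2qV_1')\,qV_2\le\tfrac2\beta\,V_1(V_1+2qV_1').$$
So $qV_1'/V_1$ is bounded, and $V_1$ grows at most polynomially. On the other hand, (4) and (11) give $V_1\ge\beta\kappa\sqrt q/2$ for large $q$. Hence
$$p_*=\inf\Big\{p:\int_{q_0}^\infty V_1(q)\,q^{-p}dq<\infty\Big\}\in[3/2,\infty).$$

**Step 2: choice of a scale.** Fix $\varepsilon\in(0,1)$. Let $p=p_*+\varepsilon/2$ and $\Phi(R)=\int_R^\infty V_1(q)q^{-p}dq$. There exists $R\ge q_0$ with
$$\varepsilon\,\Phi(R)>R^{1-p}V_1(R).$$
Otherwise $R\Phi'(R)\le-\varepsilon\Phi(R)$ for all $R\ge q_0$, so $\Phi(R)=O(R^{-\varepsilon})$. Summing over dyadic intervals, the integral defining $p_*$ would then converge for every exponent above $p-\varepsilon<p_*$, which is impossible.

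Replace $\phi(x)$ by $\phi(\sqrt Rx)/\sqrt{RV_1(R)}$. Now (11) holds for $q\ge1$, and $V_1(1)=1$. The integrals $I_j=\int_1^\infty V_j(q)\,q^{j-p-1}dq$ are finite for $j=0,1,2$, and
$$I_1>1/\varepsilon,\qquad pI_0\le I_1+1,\qquad\beta I_2\le2I_1.\tag{12}$$
The second inequality comes from integrating $V_0'q^{-p}$ by parts and using $V_0(1)\le1$.

**Step 3: removing the origin.** From here on, implied constants depend only on $\beta$ and $p_*$. Fix a smooth $\chi$ equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$, and let $\psi=\chi\phi$. By (11) at $q=1$, we have $V_j(1)=O(1)$ for $j\le2$, so $\|\phi\|_{H^2[-2,2]}=O(1)$. Therefore
$$V[\psi^{(j)}](q)=V_j(q)+O(q^{-1/2})\quad(q\ge1),\qquad V[\psi^{(j)}](q)=O\big(q^{-1/2}e^{-1/(2q)}\big)\quad(q\le1),$$
where the second estimate uses that $\psi$ vanishes on $[-1,1]$.

Let $J_j=\int\psi^{(j)}(x)^2|x|^{2j-2p-1}dx$. Tonelli's theorem and the substitution $x=\sqrt q\,|Z|$ give
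$$m_{2p-2j}\,J_j=\int_0^\infty V[\psi^{(j)}](q)\,q^{j-p-1}dq=I_j+O\Big(\frac1{2p-2j+1}\Big).$$
Put $m=m_{2p-2}$, so that $m_{2p}=(2p-1)m$ and $m=(2p-3)m_{2p-4}$. By (12),
$$\frac{mJ_0}{I_1}\le\frac1{p(2p-1)}+O(\varepsilon),\qquad\frac{mJ_1}{I_1}=1+O(\varepsilon),\qquad\frac{mJ_2}{I_1}\le\frac{2(2p-3)}\beta+O(\varepsilon).\tag{13}$$

**Step 4: an interpolation inequality.** We use the logarithmic change of variable that is standard for Hardy–Rellich inequalities. Let $v(t)=e^{-pt}\big(\psi(e^t),\psi(-e^t)\big)$. Then
$$J_0=\|v\|^2,\qquad J_1=\|(\partial_t+p)v\|^2,\qquad J_2=\|(\partial_t+p)(\partial_t+p-1)v\|^2 .$$
These quantities are finite, so $v\in H^2(\mathbb R;\mathbb R^2)$. With $\rho(\omega)=p^2+\omega^2$, Plancherel's theorem gives
$$J_0=\int|\hat v|^2,\qquad J_1=\int\rho\,|\hat v|^2,\qquad J_2+(2p-1)J_1=\int\rho^2|\hat v|^2 .$$
By the Cauchy–Schwarz inequality, $J_1^2\le J_0\big(J_2+(2p-1)J_1\big)$. We insert (13) and let $\varepsilon\to0$ to obtain
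$$p_*(2p_*-1)\le\frac{2(2p_*-3)}\beta+2p_*-1 .$$
Hence $\beta\le\dfrac{2(2p_*-3)}{(p_*-1)(2p_*-1)}$, and (10) concludes the proof. ∎

### A.6 Several inputs: Propositions 5 and 6

**Proof of Proposition 5.** Write $\phi=x_1+\alpha h$. We have $|h|\le1$, $|\nabla h|=O((1+|x|)^{-1})$, $\|\nabla^2h\|_F=O((1+|x|)^{-2})$ and
$$\partial_1h=\frac{1+x_2^2}{(1+|x|^2)^{3/2}}>0 .$$
So $V_1\ge1$, and $V_1\to1$ as $q\to\infty$.

By Gaussian integration by parts,
$$qV_1-V_0=\alpha^2\Big(\frac1{2\pi}\int|\nabla h|^2e^{-|x|^2/(2q)}dx-\mathbb E[h(\sqrt qZ)^2]\Big).$$
This tends to infinity, because $\partial_1h$ is of order $1/|x|$ at infinity in the sector $|x_2|\ge|x_1|$. Since $s$ is continuous and $s(q)\le q$, the equation $s(q)=\sigma_b^2$ has a solution for every $\sigma_b>0$.

By rotation invariance, $V_0(q)=\frac12\mathbb E[R(q|Z|^2)]$, where
$$R(t)=t+\frac{2\alpha t}{\sqrt{1+t}}+\frac{\alpha^2t}{1+t}$$
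is increasing and concave. With $\sigma_w^2=1/V_1(q)$, the map $F$ is therefore increasing and concave, with $F(0)>0$ and $F(q)=q$. So $q$ is its limiting variance, and $(\sigma_b,\sigma_w)$ is on the EOC.

Finally, $\Delta h=-x_1(4+|x|^2)(1+|x|^2)^{-5/2}$. We integrate by parts twice, the boundary terms vanishing by the decay above, and obtain
$$\int\|\nabla^2h\|_F^2=\int(\Delta h)^2=\frac\pi2\int_0^\infty\frac{t(4+t)^2}{(1+t)^5}\,dt=\frac{9\pi}8 .$$
So $qV_2(q)=\frac{\alpha^2}{2\pi}\int\|\nabla^2h\|_F^2\,e^{-|x|^2/(2q)}dx$ increases to $9\alpha^2/16$. Hence $\beta_q\ge32/(9\alpha^2)$, with equality in the limit $q\to\infty$. We conclude by (3). ∎

**Proof of Proposition 6.** Let $h(x)=|x|\,Y(x/|x|)$, where $Y$ is a spherical harmonic of degree $n$ on $S^2$ with mean square $y$. Put $\mu=n(n+1)$. In terms of derivatives on the sphere,
$$|\nabla h|^2=Y^2+|\nabla_SY|^2,\qquad\|\nabla^2h\|_F^2=|x|^{-2}\,\|\nabla_S^2Y+YI_2\|_F^2 .$$
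By Bochner's formula, $\|\nabla_S^2Y\|_F^2$ has mean $(\mu^2-\mu)y$. Since $\mathbb E|Z|^2=3$ and $\mathbb E|Z|^{-2}=1$, the function $h$ contributes
$$\big(3,\ 1+\mu,\ (\mu-1)(\mu-2)\big)\,y$$
to $(V_0/q,\ V_1,\ qV_2)$. Harmonics of different degrees are orthogonal for all three quadratic forms.

The components of $\phi$ have $(\mu,y)=(2,\frac13)$, $(0,\frac{2\alpha^2}{15})$ and $(6,\frac{\alpha^2}{15})$. Summing their contributions gives
$$V_0/q=V_1=1+\tfrac35\alpha^2,\qquad qV_2=\tfrac85\alpha^2 .$$
Thus $F$ is the identity, $\sigma_w^2V_1=1$ and $\beta_q=(5+3\alpha^2)/(4\alpha^2)$. Since $\phi$ is homogeneous and $\sigma_b=0$, the correlation map does not depend on the variances of the two inputs. The proof of Lemma 1(i) then gives the rate.

Lastly, let $\phi$ be positively homogeneous on $\mathbb R^k$ with $V_2<\infty$. By scaling, $\int_{|x|\le R}\|\nabla^2\phi\|_F^2=CR^{k-2}$, and this integral must tend to 0 with $R$. For $k\le2$ this forces $C=0$, so $\phi$ is linear. ∎
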